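# The Price of Universal Orthogonality in Causal Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrating a predictor of a counterfactual quantity requires nuisance estimates. Whitehouse, Jung, Syrgkanis, Wilder and Wu bound the resulting error by a product of nuisance errors. For losses such as the pinball loss, however, their nuisance depends on the very calibration function being sought. We determine the cost of avoiding this circularity by fitting all nuisances first.

Suppose the propensity is known to accuracy $\epsilon$, and a black box regresses any bounded function of the outcome to accuracy $\delta\ll\epsilon$. For scalar predictions with many level sets, the minimax nuisance error over convex Lipschitz losses is $(2/\pi+o(1))\,\epsilon\delta\ln(\epsilon/\delta)$. For predictions in $\mathbb R^d$ with $d\ge2$, it is of order $\epsilon\delta(\epsilon/\delta)^{(d-1)/(d+1)}$. If only scores are regressed, as when a conditional distribution function is fitted threshold by threshold, the exponent rises to $d/(d+2)$. In each case one regression attains the rate and exponentially many cannot improve it, whereas a few adaptive regressions attain $\epsilon\delta$.

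## 1 Introduction

A prediction about an outcome under treatment is calibrated if it minimizes expected loss among the individuals who receive that prediction. In observational data this outcome is missing for the untreated, so calibration relies on estimated nuisance functions.

Whitehouse et al. [17] give a general framework with two cases. For *universally orthogonal* losses, one fits the nuisances once and then runs any calibration algorithm. For *conditionally orthogonal* losses, one of the nuisances depends on the predictor. Their guarantee then requires an injective calibration map, and their error decomposition pays the condition number of the loss.

To see the difficulty in the second case, consider a hospital that predicts median recovery time under a therapy and sorts patients into $B$ groups by prediction. Calibration should replace the prediction in group $b$ by the group's true median $\gamma_b$. The nuisance needed for this is $\mathbb P(Y(1)\le\gamma_b\mid X)$. A regression could learn it from the labels $\mathbb 1\{Y\le\gamma_b\}$, but nobody can compute these labels without knowing the answer.

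The theory in [17] assumes that an estimate of this nuisance is available, and the experiments substitute the initial prediction for $\gamma_b$. A natural remedy is to regress $\mathbb 1\{Y\le\nu\}$ for every $\nu$ on a fine grid, since the loss is universally orthogonal once its nuisance is the entire conditional distribution function. We ask: *does this remedy, or any other collection of regressions fitted before calibration, deliver the product rate?*

### 1.1 Our Contributions

The answer is no, and we find the optimal rate. Call an algorithm *one-round* if it chooses all its regression labels before seeing any fitted regression. The labels may depend on the data and the estimated propensity.

**Informal Theorem 1.** *Let $N=\epsilon/\delta$. With sufficiently many level sets, and apart from sampling error, the worst-case calibration error of the best one-round algorithm is $\epsilon\delta$ times the following factor.*

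| Labels allowed | $d=1$ | $d\ge2$ |
|---|---|---|
| Scores at chosen points | $\Theta(N^{1/3})$ | $\Theta(N^{d/(d+2)})$ |
| All bounded labels | $(2/\pi+o(1))\ln N$ | $\Theta(N^{(d-1)/(d+1)})$ |

Our results are organized as follows.

1. In Section 3, we build a universally orthogonal correction for any convex Lipschitz loss of the treated outcome from one scalar regression. Its error bound holds for all predictors simultaneously, without strong convexity or injectivity. A sample splitting algorithm then attains every entry of the table. For $d=1$ and unrestricted labels, the condition number enters the nuisance error only through a logarithm.
2. In Section 4, we prove matching lower bounds. They hold for a number of regressions exponential in $B$, even when the condition number is at most four.
3. In Section 4.2, we check that adaptive refitting attains $\epsilon\delta$, in two rounds when $\delta\ge\epsilon^2$. Conditional orthogonality can therefore be polynomially more accurate than any method that fits its regressions first.

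### 1.2 Related Work

**Calibration:** Van der Laan et al. [16] prove product-rate guarantees for isotonic calibration of treatment effect predictors. Whitehouse et al. [17] extend these to general losses, using the universal orthogonality of Foster and Syrgkanis [7]. Both papers give upper bounds.

**Double/debiased Machine Learning:** Parameter-dependent nuisances can be handled by fitting a continuum of regressions [3], or by localizing at a pilot estimate as in Kallus, Mao and Uehara [11]. In our notation, localization has remainder $\epsilon\delta+\epsilon^2$, a factor of order $N$. Every entry of our table improves on this. Givens et al. [8] bound the remainder for conditional quantile contrasts by a distribution function error with the supremum over thresholds inside the expectation. Our construction controls that kind of error using an ordinary mean-square guarantee.

**Structure-agnostic Lower Bounds:** Balakrishnan, Kennedy and Wasserman [2] and Jin and Syrgkanis [10] show that product rates are optimal for certain scalar functionals when the nuisance estimates are given. Gu et al. [9] refine this model by separating approximation error from stochastic error. Here the algorithm chooses which regressions to fit, and the lower bounds exceed the product rate. We use the random-sign perturbations of Robins et al. [14] and [10].

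**Non-interactive Queries:** Our one-round model resembles non-interactive local privacy. There, factorization norms govern linear queries [6], and interaction helps convex optimization [4, 15]. We borrow the reduction of scalar convex losses to medians from [15], and a one-bit encoding of vectors in the style of [5]. Our constant is related to the $\pi^{-1}\ln M$ norm of triangular truncation [12], and our exponent to halfspace discrepancy [1]. Factorization norms alone do not give our lower bounds, because each regression has its own error budget. Indeed, with a single level set, many regressions do recover the product rate.

## 2 Calibration with Black-Box Regressions

Let $X$ denote covariates, $A\in\{0,1\}$ treatment, and $Y=Y(1)$ the outcome under treatment. We assume $Y\perp A\mid X$. An observation consists of $(X,A)$, together with $Y$ when $A=1$. Write $\pi_0(x)=\mathbb P(A=1\mid X=x)$.

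The loss $\ell(\nu,y)$ is convex and $1$-Lipschitz in $\nu\in\mathbb R^d$. The setting of [17] has $d=1$. We fix a measurable subgradient $\partial\ell$, called the *score*, and put
$$S(\nu\mid x)=\mathbb E[\partial\ell(\nu,Y)\mid X=x].$$
Predictions lie in $\Theta=[-1/d,1/d]^d$.

**Definition 2.1 (Calibration error).** For a predictor $\vartheta$, let
$$\mathrm{Cal}(\vartheta)=\big\|\mathbb E[\partial\ell(\vartheta(X),Y)\mid\vartheta(X)]\big\|_{L^2}.$$
Let the initial predictor $\theta$ have level sets $V_1,\dots,V_B$, with probabilities $p_b>0$. Put $S_b(\nu)=\mathbb E[S(\nu\mid X)\mid X\in V_b]$. For a post-processing $\hat\theta$ equal to $\hat\nu_b\in\Theta$ on $V_b$, let
$$\mathrm{Cal}_\theta(\hat\theta)^2=\sum_b p_b\|S_b(\hat\nu_b)\|^2 .$$

Jensen's inequality gives $\mathrm{Cal}(\hat\theta)\le\mathrm{Cal}_\theta(\hat\theta)$. Equality holds for injective post-processings, which are those required by [17, Assumption 5].

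**Assumption 1.**

1. We are given $\hat\pi\ge\underline\pi>0$ with $|\pi_0/\hat\pi-1|\le\epsilon$ everywhere.
2. Each $S(\cdot\mid x)$ is $\beta$-Lipschitz.
3. The expected loss on each $V_b$ is $\alpha$-strongly convex on $\Theta$, and $S_b(\gamma_b)=0$ for some $\gamma_b\in\Theta$.

Write $\kappa=\beta/\alpha$. The function $\gamma_\theta^*$ equal to $\gamma_b$ on $V_b$ is the *calibration function*. For every post-processing, injective or not, $\mathrm{Cal}_\theta(\hat\theta)$ lies between $\alpha\|\hat\theta-\gamma^*_\theta\|_{L^2}$ and $\beta\|\hat\theta-\gamma^*_\theta\|_{L^2}$.

**Definition 2.2 (Regression oracle).** A *label* is a function $\psi(x,u,y)\in[-1,1]$, together with a law for an auxiliary variable $U$ independent of the observation. A *$\delta$-oracle* is a fixed map that sends each label to a function $\hat m$ satisfying
$$\|\hat m-m_\psi\|_{L^2(P_X\otimes P_U)}\le\delta,\qquad m_\psi(x,u)=\mathbb E[\psi(x,u,Y)\mid X=x,A=1].$$
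A *score label* has the form $\psi(x,u,y)=\partial_{j(x,u)}\ell(c(x,u),y)$, for arbitrary choices of the coordinate $j$ and the point $c$.

The oracle represents a learner trained on a separate fold, with $U$ appended to the covariates.

**Definition 2.3 (One-round algorithms).** A one-round algorithm receives $2n$ i.i.d. observations, $\hat\pi$, and the constants $\epsilon,\delta,\alpha,\beta$. It chooses $K$ labels, possibly at random, receives the oracle's answers, and returns a post-processing. For fixed $\ell,\theta,P_X,\hat\pi$, define
$$\mathfrak M_{\rm all}(K)=\inf_{\text{algorithms}}\ \sup\ \big(\mathbb E\,\mathrm{Cal}_\theta(\hat\theta)^2\big)^{1/2}.$$
The supremum is over laws satisfying Assumption 1 and over $\delta$-oracles. Define $\mathfrak M_{\rm sc}(K)$ in the same way, allowing only score labels.

**Example 2.4.** Our lower bounds use
$$\ell_d(\nu,y)=|\omega\cdot\nu-s|,\qquad y=(\omega,s),\quad\|\omega\|=1.$$
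For $d=1$ we fix $\omega=1$. Then $\ell_1$ is twice the pinball loss for the median, and score labels are the $\pm1$ versions of $\mathbb 1\{s\le c(x,u)\}$. For $d\ge2$, the target is the coefficient vector of a median regression under treatment.

Throughout, $N=\epsilon/\delta\ge2$ and $n\ge2$. Constants $c,C$ may depend on $d,\alpha,\beta,\underline\pi$, while $C_0$ is absolute.

## 3 Universal Orthogonality from One Regression

For nuisance estimates $\hat g=(\hat\pi,\hat S)$, consider the usual augmented score
$$\partial\ell(\nu,\hat g;Z)=\frac{A}{\hat\pi(X)}\big(\partial\ell(\nu,Y)-\hat S(\nu\mid X)\big)+\hat S(\nu\mid X).$$
Let $\mathrm{Cal}(\vartheta,\hat g)$ be the calibration error computed with this score. Ignorability gives
$$\mathbb E[\partial\ell(\nu,\hat g;Z)\mid X]-S(\nu\mid X)=\Big(\frac{\pi_0(X)}{\hat\pi(X)}-1\Big)\big(S-\hat S\big)(\nu\mid X).\tag{1}$$
The score is therefore universally orthogonal. The task is to estimate $S(\nu\mid x)$ for all $\nu$ at once, which we do by encoding a whole score function in one label.

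**Definition 3.1 (Codes).** Let $\mathcal G$ be the set of subgradient maps of convex $1$-Lipschitz functions on $\mathbb R^d$. An *$(M,\Gamma)$-code* consists of a random variable $U$, an encoder $\psi(U,G)\in[-1,1]$ and a decoder $a(U,t)\in\mathbb R^d$. For all $G\in\mathcal G$ and $t\in[0,1]^d$, they must satisfy
$$\mathbb E[a(U,t)\psi(U,G)]=\int G\,d\mu_t,\qquad\mathbb E\|a(U,t)\|^2\le\Gamma^2.$$
Here $\mu_t$ is a probability measure on $t+[-1/M,1/M]^d$ that does not depend on $G$.

**Proposition 3.2.** *For every $M\ge2$ there are codes with:*

1. *$\Gamma\le CM^{d/2}$, where the encoder evaluates one coordinate of $G$ at one point;*
2. *$\Gamma\le CM^{(d-1)/2}$, if $d\ge2$;*
3. *$\Gamma\le\frac2\pi\ln M+C_0$, if $d=1$.*

For the median, the third code gives a binary label: a square wave with random frequency and phase, evaluated at the rescaled and clipped outcome.

Fix a code and cubes $W(x)=o(x)+D[0,1]^d$. Put $G_{x,y}(t)=\partial\ell(o(x)+Dt,y)$, which belongs to $\mathcal G$. Send the label $\psi(u,G_{x,y})$ to the oracle, and decode its answer by
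$$\hat S(o(x)+Dt\mid x)=\operatorname{proj}\,\mathbb E_U[a(U,t)\,\hat m(x,U)],\tag{2}$$
where proj is projection onto the unit ball.

**Theorem 3.3.** *Suppose parts 1 and 2 of Assumption 1 hold. There is a function $e$ with $\|e\|_{L^2(P_X)}\le\delta$ such that*
$$\sup_{\nu\in W(x)}\|\hat S(\nu\mid x)-S(\nu\mid x)\|\le\Gamma e(x)+\beta\sqrt d\,D/M.\tag{3}$$
*Consequently, every predictor with $\vartheta(x)\in W(x)$ for all $x$ satisfies*
$$\mathrm{Cal}(\vartheta)\le\mathrm{Cal}(\vartheta,\hat g)+\epsilon\big(\Gamma\delta+\beta\sqrt d\,D/M\big).$$

For example, take $d=1$, $W(x)=\Theta$ and $M=2+\beta/\delta$. The last term is at most $\epsilon\delta\big(\frac2\pi\ln(2+\beta/\delta)+C_0\big)$. By comparison, [17, Theorem 4.5] multiplies both terms by the condition number and needs a nuisance that depends on $\vartheta$. Here any calibration algorithm may follow the regression, including one that merges level sets. Both results above are proved in Appendix A.

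### 3.1 A Sample Splitting Algorithm

To reach the optimal rate, we first shrink the cubes using the propensity alone.

To *solve on a box* for level set $b$, place a grid on the box with $n+1$ equally spaced points per side, including endpoints. At each grid point, average the augmented score over the observations in $V_b$, taking an empty average to be zero.

- If $d\ge2$, return a grid point whose average has least norm.
- If $d=1$, return the first grid point with a nonnegative average, or the right endpoint if there is none.

**Algorithm 1 (Calibration with one regression).**

1. On the first $n$ observations, with $\hat S=0$, solve on $\Theta$ to obtain pilots $\tilde\nu_b$.
2. For $x\in V_b$, let $W(x)=W_b$ be the cube with center $\tilde\nu_b$ and side $D=8\epsilon/\alpha$.
3. Call the oracle once and form $\hat S$ by (2).
4. On the last $n$ observations, solve on $W_b\cap\Theta$ to obtain $\hat\nu_b$.

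**Theorem 3.4.** *For every convex $1$-Lipschitz loss, Algorithm 1 with a suitable code gives*
$$\begin{aligned}
\mathfrak M_{\rm sc}(1)&\le C\epsilon\delta N^{d/(d+2)}+C\sqrt{B\ln n/n}&&(d\ge1),\\
\mathfrak M_{\rm all}(1)&\le C\epsilon\delta N^{(d-1)/(d+1)}+C\sqrt{B\ln n/n}&&(d\ge2),\\
\mathfrak M_{\rm all}(1)&\le\epsilon\delta\big(\tfrac2\pi\ln(\kappa N)+C_0\big)+C\sqrt{B\ln n/n}&&(d=1).
\end{aligned}$$

The proof is in Appendix B.

## 4 Lower Bounds for One-Round Calibration

For the lower bounds, let $X$ be uniform on $[B]\times[0,1]$, with $V_b=\{b\}\times[0,1]$ and $\hat\pi\equiv1/2$. Take $\ell=\ell_d$, $\alpha\le1/(2d)$, $\beta\ge2/d$ and $\epsilon\le1/(4d^2)$.

**Theorem 4.1.** *The following bounds hold for every $n$, with $c>0$ depending only on $d$.*

1. *If $B\ge N^{2d/(d+2)}\ln(2K)$, then*
$$\mathfrak M_{\rm sc}(K)\ge c\,\epsilon\delta N^{d/(d+2)}.$$
2. *If $d\ge2$ and $B\ge N^{2(d-1)/(d+1)}\ln(2K)$, then*
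$$\mathfrak M_{\rm all}(K)\ge c\,\epsilon\delta N^{(d-1)/(d+1)}.$$
3. *If $d=1$, $N\ge C_0$ and $B\ge(\ln N)^5\ln(2K)$, then*
$$\mathfrak M_{\rm all}(K)\ge(1-\epsilon)\,\tfrac2\pi\,\epsilon\delta\,(\ln N-2\ln\ln N-6).$$

These bounds match Theorem 3.4 whenever its sampling term is negligible. In the third case the leading constants also match, as $\epsilon\to0$ and $N\to\infty$ with $\kappa$ fixed.

Some condition on $B$ is necessary. If $B=1$, score labels on a $\delta$-net of $\Theta$ give bias $O(\epsilon\delta)$ at every $\nu$, by (1). With many level sets, any one label is informative about only a small fraction of the unknown $\gamma_b$. The oracle can spend that label's entire error budget on those level sets.

### 4.1 A General Lower Bound

Let $\mathbb E_0$ denote expectation under the following law $P_0$. The variables $\omega$ and $s$ are independent, $s$ is uniform on $[-1,1]$, and $\omega$ is uniform on the sphere (or $\omega=1$ if $d=1$).

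Take a function $k$ supported in $[-1/2,1/2]$ with $|k|\le1/2$ and $\int k=0$. Define
$$H(z)=\int_{-\infty}^z k,\qquad h_t(\omega,s)=\omega_1\,k(s-\omega\cdot t).$$

**Lemma 4.2.** *Let $0<\tau\le1/2$, and let $t$ be uniform on the ball of radius $r=\tau\epsilon/4$ centered at zero. Suppose that every section $f=\psi(x,u,\cdot)$ of every allowed label satisfies*
$$\mathbb E_t\big(\mathbb E_0[fh_t]\big)^2\le v,\qquad\text{where }(1+\tau)v\le(1-\epsilon)^2\delta^2.\tag{4}$$
*Then, for any $R\ge\|k\|_1/2$, the minimax error with $K$ allowed labels is at least*
$$(1-\tau)\,\frac{\epsilon|H(0)|}{d}\,\Big(1-Ke^{-\tau^2Bv/(3R^2)}\Big)_+^{1/2}.$$

The proof uses the propensity error twice. A first perturbation moves each target to a random location $t_b$, which the oracle reveals only after the labels are chosen. A second perturbation, $\pm h_{t_b}$, changes the score at that location, and its sign is never revealed. Appendix C proves the lemma and derives Theorem 4.1 by choosing $k$.

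### 4.2 Comparison with Adaptive Refitting

The next bound iterates the localization of [11]. It is proved in Appendix B.

**Proposition 4.3.** *Suppose Assumption 1 holds and $\kappa\epsilon\le1/6$. With $(T+1)n$ observations and $T$ successive rounds of $d$ score labels, one can achieve*
$$\big(\mathbb E\,\mathrm{Cal}_\theta(\hat\theta)^2\big)^{1/2}\le6\sqrt d\,\epsilon\delta+2\epsilon(3\kappa\epsilon)^T+C\sqrt{B\ln n/n}.$$

**Example 4.4.** Let $\epsilon=n^{-1/8}$, $\delta=n^{-1/4}$ and $B=\lceil n^{1/5}\rceil$. Two adaptive rounds give error $O(n^{-3/8})$. Now allow up to $\exp(n^{0.07})$ regressions in a single round. For the median, threshold labels have minimax error $\Theta(n^{-1/3})$, and unrestricted labels have minimax error $(1+o(1))\,n^{-3/8}\ln n/(4\pi)$. For $\ell_2$, even unrestricted labels have minimax error $\Theta(n^{-1/3})$.

## 5 Conclusion

For scalar convex losses of a treated outcome, one regression removes the predictor-dependent nuisance of [17] at a logarithmic price, and we have found the optimal constant. Fitting thresholds has a polynomial price. For vector predictions, so does every one-round method.

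Our upper bounds assume a uniform bound on the propensity error and a learner that is accurate on the randomized labels. Weakening either assumption leaves the lower bounds intact. We have not optimized the sampling term, and we leave open the exact rates for two or more rounds when $\delta\ll\epsilon^2$.

## References

[1] R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 1990.

[2] S. Balakrishnan, E. Kennedy, L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

[3] A. Belloni, V. Chernozhukov, I. Fernández-Val, C. Hansen. Program evaluation and causal inference with high-dimensional data. *Econometrica*, 2017.

[4] Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.

[5] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.

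[6] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

[7] D. Foster, V. Syrgkanis. Orthogonal statistical learning. *Annals of Statistics*, 2023.

[8] J. Givens, S. Liu, H. Reeve, K. Reluga. Direct doubly robust estimation of conditional quantile contrasts. arXiv:2601.19666.

[9] Y. Gu, Q. Yin, T. Cai, J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

[10] J. Jin, V. Syrgkanis. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. *COLT*, 2025.

[11] N. Kallus, X. Mao, M. Uehara. Localized debiased machine learning: Efficient inference on quantile treatment effects and beyond. arXiv:1912.12945.

[12] R. Mathias. The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.*, 1993.

[13] F. Natterer. *The Mathematics of Computerized Tomography*. Wiley, 1986.

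[14] J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 2009.

[15] A. Smith, A. Thakurta, J. Upadhyay. Is interaction necessary for distributed private learning? *IEEE S&P*, 2017.

[16] L. van der Laan, E. Ulloa-Pérez, M. Carone, A. Luedtke. Causal isotonic calibration for heterogeneous treatment effects. *ICML*, 2023.

[17] J. Whitehouse, C. Jung, V. Syrgkanis, B. Wilder, Z. S. Wu. Orthogonal causal calibration. arXiv:2406.01933.

## Appendix A: Code and Error Decomposition Proofs

We write $\mathcal Ff(\xi)=\int f(s)e^{-i\xi s}\,ds$.

### A.1 Proof of Proposition 3.2

**Part 1.** Let $U=(j,z)$ be uniform on $[d]\times[0,2]^d$. Take
$$\psi=G_j(z),\qquad a=d(2M)^d\,\mathbb 1\{z\in t+[0,1/M]^d\}\,e_j.$$
Then $\mathbb E[a\psi]$ is the average of $G$ on $t+[0,1/M]^d$, and $\mathbb E\|a\|^2=d^2(2M)^d$.

**Part 2.** Let $G^j$ be the function on $[0,1]^d$ obtained by averaging $G$ over dyadic cubes of side $2^{-j}$.

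If $G$ is smooth, its Jacobian is positive semidefinite, so
$$\int_{[0,1]^d}\|\nabla G\|\le\int_{[0,1]^d}\operatorname{div}G\le2d.$$
Since $\|G\|\le1$, the $L^1$ Poincaré inequality on each dyadic cube gives
$$\|G-G^j\|_{L^2}^2\le2\|G-G^j\|_{L^1}\le C2^{-j}.$$
Mollification extends this bound to all $G\in\mathcal G$. Thus the increments $E_0=G^0$ and $E_j=G^j-G^{j-1}$ satisfy $\|E_j\|_{L^2}^2\le C2^{-j}$.

Put $J=\lceil\log_2M\rceil$. Form a vector $\phi(G)$ with one block
$$c\,2^{j/2-(J-j)/4}\,2^{-jd/2}E_j(I)$$
for each $0\le j\le J$ and each dyadic cube $I$ of side $2^{-j}$. For small enough $c$,
$$\|\phi(G)\|^2\le c^2C\sum_{j\le J}2^{-(J-j)/2}\le1.$$
Summing the increments at $t$ gives $G^J(t)=Q_t\phi(G)$, for a matrix $Q_t$ with
$$\|Q_t\|_F^2=dc^{-2}\sum_{j\le J}2^{j(d-1)+(J-j)/2}\le CM^{d-1}.$$
The last inequality uses $d\ge2$.

Let $U$ be a standard Gaussian vector, and set
$$\psi=\|\phi\|\operatorname{sign}\langle U,\phi\rangle,\qquad a=\sqrt{\pi/2}\,Q_tU.$$
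Rotation invariance gives $\mathbb E[U\psi]=\sqrt{2/\pi}\,\phi$. Hence $\mathbb E[a\psi]=G^J(t)$ and $\mathbb E\|a\|^2\le CM^{d-1}$.

**Part 3.** Here $G$ is nondecreasing with values in $[-1,1]$. There is therefore a probability measure $P_G$ on $[-1,2]$ such that
$$G(s)=\int\operatorname{sign}(s-z)\,P_G(dz)\quad\text{for almost every }s\in(-1,2).$$
Let $f$ be the odd function equal to $\min\{Ms,1,(3-s)_+\}$ for $s\ge0$. For $\mu_t$ uniform on $[t-1/M,t+1/M]$,
$$\int G\,d\mu_t=\int f(t-z)\,P_G(dz).\tag{5}$$

Let $L=\ln M$. Take $U=(\Xi,\varphi)$ with independent coordinates, where $\varphi$ is uniform on $[0,2\pi]$ and $\Xi$ has density
$$q(\xi)=\frac{M-1}{L(1+\xi)(M+\xi)},\qquad\xi>0.$$
The encoder is
$$\psi(U,G)=\int\operatorname{sign}\cos(\Xi z+\varphi)\,P_G(dz).$$

Sums over $j$ below run over positive odd integers. Write $\operatorname{sign}\cos z=\sum_jc_j\cos jz$. The weights $w_j=c_j^2/2=8/(\pi j)^2$ sum to one. Define
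$$\rho(\xi)=\sum_j\frac{w_j}{j}\,q(\xi/j),\qquad b(\xi)=\frac{\mathcal Ff(\xi)}{\pi\rho(\xi)},$$
$$a(U,t)=\sum_jc_j\operatorname{Re}\big[b(j\Xi)e^{ij(\Xi t+\varphi)}\big].$$
The summands are orthogonal in $\varphi$, so
$$\mathbb E\,a(U,t)^2=\frac1{\pi^2}\int_0^\infty\frac{|\mathcal Ff|^2}{\rho}.\tag{6}$$
We show below that this is finite, so the series converges in $L^2$. Orthogonality and Fourier inversion then give
$$\mathbb E[a(U,t)\operatorname{sign}\cos(\Xi z+\varphi)]=\operatorname{Re}\int_0^\infty\rho(\xi)b(\xi)e^{i\xi(t-z)}d\xi=f(t-z).$$
Together with (5), this is the required identity.

It remains to bound (6). Put $V(\xi)=\sum_jw_j\frac{1+\xi}{j+\xi}$. Then
$$V(\xi)\ge w_1,\qquad 1-V(\xi)\le\sum_jw_j\sqrt{\frac{j}{1+\xi}}\le\frac{C_0}{\sqrt{1+\xi}}.$$
Since $j^{-1}q(\xi/j)\ge(M-1)/[L(j+\xi)(M+\xi)]$, we obtain
$$\frac1{\rho(\xi)}\le L\,\frac{(M+\xi)(1+\xi)}{M-1}\Big(1+\frac{C_0}{\sqrt{1+\xi}}\Big).$$
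Also $|\mathcal Ff|\le6$. Because $f'=M\mathbb 1_{\{|s|<1/M\}}-\mathbb 1_{\{2<|s|<3\}}$,
$$|\mathcal Ff(\xi)|\le\frac2\xi\Big(\min\{1,M/\xi\}+\frac2\xi\Big).$$
Consequently $|\mathcal Ff|^2/\rho$ is at most

- $C_0L$ on $(0,1)$;
- $\frac{4L}{\xi}\big(1+C_0\xi^{-1/2}+C_0\xi/M\big)$ on $[1,M]$;
- $C_0LM/\xi^2$ on $(M,\infty)$.

Its integral is at most $4L^2+C_0L$, so $\Gamma\le2L/\pi+C_0$. ∎

### A.2 Proof of Theorem 3.3

Let $e(x)=\|\hat m(x,\cdot)-m_\psi(x,\cdot)\|_{L^2(P_U)}$, so that $\|e\|_{L^2}\le\delta$. By Fubini's theorem and Definition 3.1,
$$\mathbb E_U[a(U,t)m_\psi(x,U)]=\int S(o(x)+Dz\mid x)\,\mu_t(dz).$$
This is within $\beta\sqrt d\,D/M$ of $S(o(x)+Dt\mid x)$. By Cauchy–Schwarz, replacing $m_\psi$ with $\hat m$ changes the left side by at most $\Gamma e(x)$. Projection cannot increase the error, since $\|S\|\le1$. This proves (3).

For the second claim, evaluate (1) at $\nu=\vartheta(X)$ and condition on $\vartheta(X)$. Conditional expectation is a contraction in $L^2$, so the triangle inequality finishes the proof. ∎

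## Appendix B: Algorithm Convergence Proofs

For one use of the solver on level set $b$, let $\Delta_b$ be $2\beta/n$ plus the largest deviation, over the grid, between the sample average and its population counterpart. The box and the nuisances are independent of the fold being used, and the scores are bounded.

Condition on the number $n_b$ of observations in $V_b$. Hoeffding's inequality and a union bound give $\mathbb E[\Delta_b^2\mid n_b]\le C\ln n/(n_b+1)$. Since $\mathbb E[1/(n_b+1)]\le1/(np_b)$,
$$\sum_bp_b\,\mathbb E\Delta_b^2\le CB\ln n/n.\tag{7}$$

**Lemma B.1.** *Suppose the box contains $\gamma_b$, and the mean augmented score on $V_b$ is within $\eta$ of $S_b$ throughout the box. Then the solver's output satisfies $\|S_b(\hat\nu)\|\le a_d(\eta+\Delta_b)$, where $a_1=1$ and $a_d=2$ for $d\ge2$.*

*Proof.* On the grid, the sample average is within $\eta'=\eta+\Delta_b-2\beta/n$ of $S_b$.

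For $d\ge2$, comparison with a grid point within $2/n$ of $\gamma_b$ gives $\|S_b(\hat\nu)\|\le2\eta'+2\beta/n$.

For $d=1$, either the average at $\hat\nu$ is nonnegative or $\hat\nu$ is the right endpoint. In both cases $S_b(\hat\nu)\ge-\eta'$. Also, either the average at the preceding grid point is negative or $\hat\nu$ is the left endpoint. In both cases $S_b(\hat\nu)\le\eta'+2\beta/n$. ∎

**Proof of Theorem 3.4.** Let $\Delta_b$ and $\Delta_b'$ correspond to steps 1 and 4. By (1) and Lemma B.1,
$$\|S_b(\tilde\nu_b)\|\le2\epsilon+2\Delta_b.\tag{8}$$

If $\Delta_b\le\epsilon$, strong convexity gives $\|\tilde\nu_b-\gamma_b\|\le4\epsilon/\alpha$, so $\gamma_b\in W_b$. Put $e_b=\mathbb E[e(X)\mid X\in V_b]$. Then (1), (3) and Lemma B.1 give
$$\|S_b(\hat\nu_b)\|\le a_d\,\epsilon\big(\Gamma e_b+8\sqrt d\,\kappa\epsilon/M\big)+a_d\Delta_b'.$$

If $\Delta_b>\epsilon$, smoothness and (8) give
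$$\|S_b(\hat\nu_b)\|\le4\Delta_b+\beta\sqrt d\,D\le C\Delta_b.$$

Now use $\sum_bp_be_b^2\le\delta^2$, Minkowski's inequality and (7). The root mean square error is at most
$$a_d\,\epsilon\delta\big(\Gamma+8\sqrt d\,\kappa N/M\big)+C\sqrt{B\ln n/n}.$$
Apply the three codes of Proposition 3.2 with $M=2N^{2/(d+2)}$, $M=2N^{2/(d+1)}$ and $M=\kappa N$, respectively. ∎

**Proof of Proposition 4.3.** Start from the pilots in (8). Given current values $\nu_b$, regress the $d$ coordinates of $\partial\ell(\nu_b,Y)$, where $b$ indexes the level set of $X$. Use the answer as $\hat S(\nu\mid x)$ for every $\nu$. On a fresh fold, let $\nu_b'$ be the grid point of $\Theta$ whose average score has least norm.

By (1), smoothness and strong convexity, the bias at $\nu\in\Theta$ is at most
$$\epsilon\big(e_b+\kappa\|S_b(\nu_b)\|+\kappa\|S_b(\nu)\|\big),\qquad\text{where }\sum_bp_be_b^2\le d\delta^2.$$
Comparison with the grid point nearest $\gamma_b$ yields
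$$\|S_b(\nu_b')\|\le2\epsilon e_b+2\kappa\epsilon\|S_b(\nu_b)\|+\kappa\epsilon\|S_b(\nu_b')\|+4\Delta_b.$$
Since $\kappa\epsilon\le1/6$,
$$\|S_b(\nu_b')\|\le3\epsilon e_b+3\kappa\epsilon\|S_b(\nu_b)\|+5\Delta_b.$$
Take root mean squares and iterate, using (7), (8) and $3\kappa\epsilon\le1/2$. ∎

## Appendix C: Lower Bound Proofs

### C.1 Proof of Lemma 4.2

**Preliminaries.** For bounded $h$, let $T_h(\nu)=\mathbb E_0[h(Y)\,\omega\operatorname{sign}(\omega\cdot\nu-s)]$. Since $\mathbb E_0\,\omega\omega^\top=I/d$, we have $T_1(\nu)=\nu/d$ on the unit ball.

Moving from $\nu$ to $\nu'$ changes the sign only on an interval of $s$ of length $|\omega\cdot(\nu-\nu')|$. By Cauchy–Schwarz, $T_h$ is therefore $(\|h\|_\infty/d)$-Lipschitz. If $h\ge1/2$, monotonicity of the sign gives
$$\langle T_h(\nu)-T_h(\nu'),\nu-\nu'\rangle\ge\frac{\|\nu-\nu'\|^2}{2d}\quad\text{on the unit ball}.\tag{9}$$
Integrating over $s$ shows that $\mathbb E_0h_t=0$ and
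$$T_{h_t}(\nu)=\mathbb E_0\big[\omega\,\omega_1H(\omega\cdot(\nu-t))\big],\qquad\|T_{h_t}(t)\|=\frac{|H(0)|}{d}.\tag{10}$$

Put $\epsilon'=\epsilon/(1-\epsilon^2)$. For $\|t\|\le r$, define
$$g_t(\omega,s)=-\frac{\omega\cdot t}{\tau\epsilon'}\cdot\frac{\operatorname{sign}(\omega\cdot t-s)-\omega\cdot t}{1-(\omega\cdot t)^2}.$$
Given $\omega$, the sign has mean $\omega\cdot t$ and variance $1-(\omega\cdot t)^2$. Therefore
$$\mathbb E_0g_t=0,\qquad|g_t|\le\frac{r}{\tau\epsilon(1-r)}\le\frac12,\qquad T_{1+\tau\epsilon'g_t}(t)=0.\tag{11}$$

**The prior.** Independently for each $b$, draw $t_b$ uniformly from the ball of radius $r$ and draw a fair sign $\sigma_b$.

Divide $V_b$ into a *visible* part of relative mass $\tau$ and a *hidden* part of relative mass $1-\tau$. Set $f_x=g_{t_b}$ on the visible part and $f_x=\sigma_bh_{t_b}$ on the hidden part.

Divide each part into $J$ equal blocks. On each block, let $\lambda(x)$ equal an independent fair sign on one half and the opposite sign on the other half. Define
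$$\pi_0(x)=\frac{1+\epsilon\lambda(x)}2,\qquad\frac{dP_{Y\mid X=x}}{dP_0}=1-\frac{\lambda(x)f_x}{1+\epsilon\lambda(x)}.$$
This density integrates to one and lies in $[1/3,5/3]$. So parts 1 and 2 of Assumption 1 hold.

Averaged over $V_b$, the density is
$$1+\tau\epsilon'g_{t_b}+(1-\tau)\epsilon'\sigma_bh_{t_b}\ \ge\ 1/2.\tag{12}$$
By (9), the expected loss on $V_b$ is $1/(2d)$-strongly convex on the unit ball. Since $\|S_b(0)\|\le\epsilon'/2$, its minimizer has norm at most $d\epsilon'<1/d$. So part 3 also holds.

**The sample.** Given $X=x$,
$$\mathbb P(A=0)=\frac{1-\epsilon\lambda}2,\qquad\mathbb P(A=1,Y\in dy)=\frac{1+\epsilon\lambda-\lambda f_x(y)}2\,P_0(dy).$$
Averaging over a fair sign $\lambda$ removes $f_x$.

Let $\mathcal E_0$ be the event that no two observations share a block. It depends only on the covariates and has probability at least $1-2n^2/J$. Conditionally on $\mathcal E_0$, the signs at the sample points are independent. Hence, conditionally on $\mathcal E_0$:

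- (a) the sample is independent of $(t_b)_b$;
- (b) $(\sigma_b)_b$ is jointly independent of the sample, $(t_b)_b$ and the visible signs.

For (a), integrate out all block signs. For (b), integrate out only the hidden ones.

**The oracle.** For a label $\psi$, define the *masked answer* to be $m_\psi(x,u)$ on visible parts and $\mathbb E_0\psi(x,u,Y)$ on hidden parts. It depends only on $\psi$, $(t_b)_b$ and the visible signs. The oracle returns the masked answer if it is $\delta$-accurate, and returns $m_\psi$ otherwise. This is a valid $\delta$-oracle.

The squared error of the masked answer is at most $(1-\epsilon)^{-2}B^{-1}\sum_bZ_b(\psi)$, where
$$Z_b(\psi)=\int_0^1\mathbb E_U\Big(\mathbb E_0\big[\psi((b,z),U,Y)\,h_{t_b}(Y)\big]\Big)^2dz.$$
For a fixed allowed label, these variables are independent, lie in $[0,R^2]$, and have means at most $v$. The multiplicative Chernoff bound gives
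$$\mathbb P\Big(B^{-1}\sum_bZ_b(\psi)>(1+\tau)v\Big)\le e^{-\tau^2Bv/(3R^2)}.$$

Let $\mathcal E_1$ be the event that none of the algorithm's $K$ labels exceeds this threshold. The labels depend only on the sample and the algorithm's random seed. Thus (a) gives
$$\mathbb P(\mathcal E_1\mid\mathcal E_0)\ge1-Ke^{-\tau^2Bv/(3R^2)}.$$
On $\mathcal E_1$, condition (4) ensures that every answer is masked.

**The error.** Condition on the seed, the sample, $(t_b)_b$ and the visible signs. These determine whether $\mathcal E_0\cap\mathcal E_1$ occurs. On that event they also determine every $\hat\nu_b$, while (b) says that $\sigma_b$ remains a fair sign.

By (12),
$$S_b=T_{1+\tau\epsilon'g_{t_b}}+\sigma_b\,\bar\epsilon\,T_{h_{t_b}},\qquad\bar\epsilon=(1-\tau)\epsilon'.$$
Put $z=\|\hat\nu_b-t_b\|/2$. Equations (9)–(11) and the Lipschitz bound on $T_{h_{t_b}}$ give
$$\mathbb E_{\sigma_b}\|S_b(\hat\nu_b)\|^2\ \ge\ \frac{z^2+\bar\epsilon^2(|H(0)|-z)_+^2}{d^2}\ \ge\ \frac{\bar\epsilon^2H(0)^2}{d^2(1+\bar\epsilon^2)}\ \ge\ \frac{(1-\tau)^2\epsilon^2H(0)^2}{d^2}.$$
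The last step uses $\epsilon'^2/(1+\epsilon'^2)\ge\epsilon^2$.

Average over $b$ and multiply by $\mathbb P(\mathcal E_0\cap\mathcal E_1)$. The worst-case risk is at least the average risk under the prior. Letting $J\to\infty$ proves the lemma. ∎

### C.2 Proof of Theorem 4.1, Parts 1 and 2

We use a standard consequence of the Fourier slice theorem [13]. If $F(\omega,\cdot)$ is smooth and compactly supported, uniformly in $\omega$, then
$$\int_{\mathbb R^d}\big|\mathbb E_\omega F(\omega,\omega\cdot t)\big|^2dt\le C\,\mathbb E_\omega\int_{\mathbb R}|\mathcal FF(\omega,\xi)|^2\,|\xi|^{1-d}\,d\xi.\tag{13}$$
For $d=1$, this is Plancherel's theorem. For $d\ge2$, apply Fourier inversion in the second argument and separate $\xi>0$ from $\xi<0$. In polar coordinates, each half is a constant times the inverse Fourier transform of $\xi\omega\mapsto\mathcal FF(\omega,\xi)|\xi|^{1-d}$. Plancherel's theorem in $\mathbb R^d$ then gives (13).

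Let $\Phi$ be the $d$th derivative of a smooth function supported in $(-1,1)$, chosen so that $\Phi(0)\ne0$ and $|\Phi'|\le1/2$. Then
$$|\mathcal F\Phi(\xi)|\le C\min\{|\xi|^d,|\xi|^{-2}\}.$$
Take $\tau=1/2$, so that $r=\epsilon/8$. For $w\le r$, set $k(s)=\Phi'(s/w)$. Then $H(s)=w\Phi(s/w)$, and we may take $R=w$. Scaling gives
$$\int|\mathcal FH(\xi)|^2|\xi|^{1-d}d\xi\le Cw^{d+2},\qquad\sup_\xi|\mathcal Fk(\xi)|^2|\xi|^{1-d}\le Cw^{d+1}.\tag{14}$$

*Score labels.* If $f=\partial_j\ell_d(\nu,\cdot)$, then $\mathbb E_0[fh_t]$ is the $j$th coordinate of $T_{h_t}(\nu)$. Use (10), (13) in the variable $\nu-t$, and (14). Dividing by the volume of the ball gives
$$\mathbb E_t(\mathbb E_0[fh_t])^2\le Cw^{d+2}r^{-d}.$$

*Arbitrary labels.* If $|f|\le1$ and $\|t\|\le r$, then $\mathbb E_0[fh_t]=\mathbb E_\omega F(\omega,\omega\cdot t)$ with
$$F(\omega,z)=\frac{\omega_1}2\int_{-2r}^{2r}f(\omega,s)\,k(s-z)\,ds.$$
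The truncated function $f(\omega,\cdot)\mathbb 1_{[-2r,2r]}$ has squared $L^2$ norm at most $4r$. So (13) and (14) give
$$\mathbb E_t(\mathbb E_0[fh_t])^2\le Cw^{d+1}r^{1-d}.$$

Let $\Pi=N^{d/(d+2)}$ in the first case and $\Pi=N^{(d-1)/(d+1)}$ in the second. Choose $w=c\,\delta\Pi$ with $c\le1/8$, so that $w\le r$. For small enough $c$, both bounds are at most $v=\delta^2/4$. This value satisfies (4) because $\epsilon\le1/4$. Moreover,
$$\frac{\tau^2Bv}{3R^2}=\frac{B}{48c^2\Pi^2}\ge\ln(2K).$$
Lemma 4.2 now gives the lower bound $\epsilon w|\Phi(0)|/(2\sqrt2\,d)$, which is of order $\epsilon\delta\Pi$. ∎

### C.3 Proof of Theorem 4.1, Part 3

Put
$$L=\ln N,\qquad\tau=\frac1L,\qquad w_0=2\delta,\qquad w_1=\tau r,\qquad\delta'=\frac{(1-\epsilon)\delta}{1+\tau}.$$
For large $N$, we have $\tau\le1/2$ and $w_1/w_0=N/(8L^2)>1$.

With $\chi(s)=(1-|s|)_+$, take the truncated Hilbert kernel
$$k(s)=-\frac{2\delta'}{\pi s}\big(\chi(s/w_1)-\chi(s/w_0)\big).$$
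It is odd and supported in $[-w_1,w_1]$, and $|k|\le2\delta'/(\pi w_0)\le1/2$. Direct integration gives
$$H(0)=\frac{\|k\|_1}2=\frac{2\delta'}\pi\ln\frac{w_1}{w_0}.$$

To bound its Fourier transform, let
$$I(z)=\frac2\pi\int_0^1(1-s)\frac{\sin zs}{s}\,ds.$$
This function is odd and has derivative $\frac2\pi(1-\cos z)/z^2$. It therefore increases from $0$ to $1$ on $[0,\infty)$. Hence
$$|\mathcal Fk(\xi)|=2\delta'\,|I(w_1\xi)-I(w_0\xi)|\le2\delta'.$$

For $|t|\le r$, the quantity $\mathbb E_0[fh_t]=\frac12\int f(s)k(s-t)\,ds$ depends on $f$ only where $|s|\le(1+\tau)r$. For $|f|\le1$, Plancherel's theorem gives
$$\mathbb E_t(\mathbb E_0[fh_t])^2\le\frac{\delta'^2\cdot2(1+\tau)r}{2r}=(1+\tau)\delta'^2=:v.$$
This satisfies (4).

Take $R=2\delta'L/\pi$. Then
$$\frac{\tau^2Bv}{3R^2}\ge\frac{\pi^2B}{12L^4}\ge0.8\,L\ln(2K),$$
so $Ke^{-\tau^2Bv/(3R^2)}\le2^{-0.8L}\le\tau$ for large $N$. Lemma 4.2 yields
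$$\mathfrak M_{\rm all}(K)\ge\frac{(1-\tau)^{3/2}}{1+\tau}\,(1-\epsilon)\,\frac2\pi\,\epsilon\delta\,(L-2\ln L-\ln8).$$
The first factor is at least $1-3/L$, and $3+\ln8<6$. This proves the claim. ∎
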